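# Learning Near-Optimal Orderings of Correlated Tests from Censored Traces

Claude

*Autonomous unpublished manuscript*

**Abstract:** A satisficing strategy performs $k$ tests in some order and stops at the first success, so its trace hides all later outcomes. We ask how many traces are needed to come within $\epsilon\lambda$ of the *globally* optimal expected cost, where $\lambda$ is the total cost of the tests. The tests may be arbitrarily correlated, and the learner picks the strategy used on each sample.

We give one algorithm, correct for every distribution, whose sample size is polynomial in $k$, $1/\epsilon$ and an approximate dimension of the distribution, which it need not know. For inverse-polynomial $\epsilon$ it uses $\exp(\tilde O(k^{1/3}))$ traces in the worst case. This improves the $\exp(\tilde O(\sqrt k))$ bound given by approximate inclusion–exclusion. For $\epsilon\le k^{-3}$, any learner that fixes its strategies in advance needs $\exp(\Omega(\sqrt k))$. The sample size is polynomial for distributions of polynomial support, and quasi-polynomial when a polynomial-size constant-depth circuit computes the tests from hidden coins. The upper bounds also apply to learning coverage functions and random utility models.

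These are bounds on samples; the global optimization takes time exponential in $k$. The best worst-case bound remains open. We show that estimating all failure probabilities from $\exp(k^{o(1)})$ traces would imply a superlogarithmic Arthur–Merlin communication lower bound.

## 1 Introduction

There are $k\ge2$ tests, with known costs $c_i>0$ and $\lambda=\sum_i c_i$. A sample is a vector $x\in\{0,1\}^k$ drawn from an unknown distribution $P$, where $x_i=1$ means that test $i$ succeeds. A *strategy* is an ordering $\Theta=\langle\theta_1,\dots,\theta_k\rangle$. It performs the tests in this order until one succeeds or none is left. Its *trace* lists the outcomes seen. For $S\subseteq\{1,\dots,k\}$, put

$$\chi_S(x)=\prod_{i\in S}(1-x_i),\qquad g(S)=E[\chi_S].$$

Thus $g(S)$ is the probability that every test in $S$ fails, and the expected cost of $\Theta$ is

$$\mathrm C[\Theta]=\sum_{j=1}^k c_{\theta_j}\,g(\{\theta_1,\dots,\theta_{j-1}\}).\tag{1}$$

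Greiner's note on PALO algorithms [Gre93] uses this task for its experiments, and meets two obstacles. A trace does not determine how another strategy would have fared, so the variants tested there guess or bound the missing outcomes. Also, hill-climbing promises only a local optimum, while the PAO method [GO91], which approaches the global one, requires independent tests. Our aim is to obtain the global guarantee from traces alone, without independence.

**Definition 1** *A "trace learner" repeatedly chooses a strategy, possibly using earlier traces, and sees its trace on a fresh independent sample. It is "non-adaptive" if it chooses all of these strategies before seeing any trace. A strategy $\Theta$ is "$\epsilon$-optimal" if $\mathrm C[\Theta]\le\min_{\Theta'}\mathrm C[\Theta']+\epsilon\lambda$.* □

If whole samples were visible, $O(k/\epsilon^2)$ of them would estimate every $g(S)$ to within $\epsilon$. With traces, any one value $g(S)$ can be measured by listing $S$ first, but there are $2^k$ values. The following quantity controls how many must be measured.

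**Definition 2** *The "width" $d_P(\eta)$ is the least dimension of a subspace $V\subseteq L^2(P)$ such that every $\chi_S$ is within distance $\eta$ of $V$.* □

Section 2 gives a learner whose sample size is polynomial in $k$, $1/\epsilon$ and the width. Section 3 bounds the width and describes the lower bounds. Section 4 discusses earlier work. The theorems are stated and proved in Appendix A.

## 2 The EVAL Algorithm, and its Uses

EVAL, shown in Figure 1, answers requests for values $g(S)$. It gathers new traces only when its earlier measurements fail to certify an answer.

It keeps a family $\mathcal B$ of sets. A vector $a\in\mathbb R^{\mathcal B}$ represents the function $p_a=\sum_{A\in\mathcal B}a(A)\chi_A$. We write $\|\cdot\|$ for the $L^2(P)$ norm and $|a|$ for the Euclidean norm. As $\chi_A\chi_{A'}=\chi_{A\cup A'}$,

$$\begin{aligned}Q_i(a,b)&:=\|p_a-\chi_{\{i\}}p_b\|^2\\&=\sum_{A,A'\in\mathcal B}\Big[a(A)a(A')\,g(A\cup A')+\big(b(A)-2a(A)\big)b(A')\,g(A\cup A'\cup\{i\})\Big].\end{aligned}\tag{2}$$

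For a request $S=\{i_1<\dots<i_r\}$, let $S_j=\{i_1,\dots,i_j\}$. Let $a_0$ be the unit vector at $\emptyset$, so that $p_{a_0}=1$. With $\gamma=\epsilon/(5k)$, define

$$J(a_1,\dots,a_r)=\sum_{j=1}^r\Big[Q_{i_j}(a_j,a_{j-1})+\gamma^2|a_j|^2\Big].\tag{3}$$

Let $\hat J$ be the same expression with the current estimates $\hat g$ in place of $g$.

```
Algorithm EVAL(ε, δ)
  Let γ ← ε/(5k),  B ← {∅},  t ← 0.  Call MEASURE.
  ForEach request S = {i_1 < ... < i_r} do     % if S = ∅, answer 1
    While no a_1,...,a_r satisfy Ĵ(a_1,...,a_r) ≤ 7kγ² do       ⟨L1⟩
      Add S_1,...,S_r to B.  Call MEASURE.                      ⟨L2⟩
    Take a_1,...,a_r that satisfy this inequality.
    Answer Σ_{A∈B} a_r(A) ĝ(A).                                 ⟨L3⟩

Subroutine MEASURE
  Let t ← t+1,  m ← |B|,  δ_t ← 6δ/(π²t²),
      L ← ⌈32 m² γ⁻⁴ ln(2(k+1)m²/δ_t)⌉.
  ForEach U of the form A∪A′ or A∪A′∪{i}, with A, A′ ∈ B, do
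    Run a strategy that lists U first on L fresh samples.
    Let ĝ(U) ← the fraction of runs in which all of U fails.
```

Figure 1: The EVAL algorithm

In words, EVAL tries to build $\chi_S$ one factor at a time, staying inside the span of the measured functions. Equation 2 lets it check the error of each step without any new trace (Line ⟨L1⟩). Multiplying by $\chi_{\{i\}}$ never enlarges an error, so these errors only add up. If the check fails, some prefix of $S$ is poorly represented, and Line ⟨L2⟩ adds it to $\mathcal B$. Small width limits how often that can happen.

Theorem 1 shows that, with probability $1-\delta$, all answers are within $\epsilon$ of the truth. It also shows that, however many requests are made, the total number of traces is

$$\tilde O\big(k^9d^5\epsilon^{-4}\big),\qquad d=d_P\big(\epsilon/(10k)\big).$$

**Comments:** First, EVAL yields an $\epsilon$-optimal strategy. Run it with accuracy $\epsilon/2$, request all $2^k$ sets, and minimize the estimated version of Equation 1 by dynamic programming over subsets. A polynomial-time method should not be expected: even for an explicitly listed distribution, achieving a constant factor below 4 is NP-hard [FLT04].

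Second, EVAL can instead serve a hill-climber with any set of transformations. Use accuracy $\epsilon/4$, and move when the estimated cost falls by more than $\epsilon\lambda/2$. Every move is then a true improvement, and no neighbor of the final strategy is better by more than $\epsilon\lambda$.

Third, the width is taken at tolerance $\epsilon/(10k)$, *which does not depend on $d$*. For general misspecified linear models, the approximation error is amplified by a factor of about $\sqrt d$ [LSW20]. Such a factor would make the general and hidden-coin bounds of Section 3 useless.

Finally, the learner solves every sample correctly and never performs a test after a success. It does, however, run strategies that may be expensive. Some such probing is necessary, since the strategy $\langle1,2\rangle$ never reveals how often both tests succeed.

## 3 Bounds for Particular Distributions

Table 1 lists the bounds of Theorem 2. The same algorithm attains all of them, without being told which applies.

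| Assumption on $P$ | Bound on $d_P(\eta)$ |
|---|---|
| None | $k^{O(k^{1/3}\ln^{2/3}(2/\eta))}$ |
| At most $s$ distinct samples | $s$ |
| Each test is a DNF, with terms of length at most $w$, in $n$ hidden fair coins | $(n+1)^{O(w\ln(2/\eta))}$ |
| A circuit of size $M$ and fixed depth $h$ computes the tests from hidden fair coins | $\exp\big(O(\ln^{h+2}(M/\eta))\big)$ |

Table 1: Widths of various distributions

For inverse-polynomial $\epsilon$ and constant $\delta$, the first row gives $\exp(O(k^{1/3}\ln^{5/3}k))$ traces for every distribution.

The other assumptions need only hold up to total variation distance $c(\epsilon/k)^2$, for an absolute constant $c>0$. For instance, suppose a patient has polynomially many independent hidden conditions, each of which independently triggers each test with some probability. A biased coin is closely approximated by a short DNF in fair coins. The last row therefore gives a quasi-polynomial bound for these noisy-or networks.

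**Limits on Any Learner:** Theorems 3 and 4 give four limits.

1. *Censoring has a superpolynomial price.* For $2^{-\sqrt k}\le\epsilon\le k^{-2}$, finding an $\epsilon$-optimal strategy can require $k^{\Omega(\ln(1/\epsilon))}$ traces, even in the third row with $w=2$ and $n=k$. In this range of $\epsilon$, the sample complexity of that class is thus $k^{\Theta(\ln(1/\epsilon))}$.
2. *Adaptivity is essential.* For $\epsilon\le k^{-3}$, non-adaptive learners need $\exp(\Omega(\sqrt k))$ traces in the worst case.
3. *A form of small width is necessary.* Suppose a learner estimates all of $g$, is reliable for every distribution, and stops after $N$ traces on $P$. Then $P$ has width $O(kN^2)$ in the $L^1$ norm. This is only a partial converse to Theorem 1, which uses $L^2$.
4. *A much better general bound would have strong consequences.* Estimating $g$ from $\exp(k^{o(1)})$ traces, for every $P$, would show that inner product on $n$ bits has Arthur–Merlin communication complexity $\omega(\log n)$. Proving such a bound for any explicit function is a long-standing problem [GPW16], and we know of no solution.

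We do not close the gap between the quasi-polynomial lower bound and the $\exp(\tilde O(k^{1/3}))$ upper bound.

## 4 Comparison to Earlier Work

**Ordering Tests:** PAO [GO91] reaches the global optimum approximately, with polynomially many samples, by assuming independence. For correlated tests, greedy selection and local search come within a factor of essentially 4 [FLT04, MBMW05]. Online methods with partial feedback likewise compete with an approximation to the optimum [RKJ08, SG08]. Those methods are computationally efficient. Ours removes the approximation factor at the expense of time and samples.

**Estimating All of $g$:** The best general bound that we know comes from approximate inclusion–exclusion [LN90, KLS96, BCWZ99]. It measures all sets of size $O(\sqrt{k\ln(1/\epsilon)})$, and so uses $\exp(\tilde O(\sqrt k))$ traces at inverse-polynomial accuracy. Chierichetti et al. [CGKPT24] obtain the corresponding bound for random utility models, and show that query sets of size $\Omega(\sqrt k)$ are needed. We lower the exponent by querying large sets chosen from the data. For small support, Chakrabarty and Huang [CH12] reconstruct the distribution from exact values of $g$, whereas we use noisy ones.

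**Sources of the Techniques:** The exponent $1/3$, and the combination of frequent coordinates with polynomial approximation on light samples, come from the agnostic learner for disjunctions of Diakonikolas, Kane and Ren [DKR25]. We present that idea in the style of Kleitman and Winston [KW82]. Their learner may ask about arbitrary functions of a whole sample. Theorem 1 makes the idea usable with traces, since it needs the approximating space only to exist.

Growing a basis under multiplication recalls the learning of multiplicity automata [BBBKV00]. Passing from $L^2$ approximation to determination by moments recalls [Baz09, Raz09]. Comparing a greedy basis with the best subspace is familiar from [BCD+11], and the determinant potential is standard for linear bandits. Answering only when an answer is certified follows [LLW08]. Theorem 4 adapts the usual statistical-query argument [BFJ+94].

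## A Proofs

**Theorem 1** *Let $\epsilon,\delta\in(0,1)$, let $P$ be any distribution, and put $d=d_P(\epsilon/(10k))$. Suppose EVAL receives any sequence of requests, possibly adaptive. With probability at least $1-\delta$:*

1. *every request $S$ is answered to within $\epsilon$ of $g(S)$;*
2. *the total number of traces is $O\big(k^9d^5\epsilon^{-4}\ln^5(k/\epsilon)\,\ln(kd/(\epsilon\delta))\big)$;*
3. *apart from MEASURE, each request takes $\mathrm{poly}(k,d,\ln(1/\epsilon))$ arithmetic operations.*

**Proof:** A call to MEASURE estimates at most $(k+1)m^2$ values from fresh samples. By Hoeffding's inequality, conditionally on the past, all are accurate to

$$\tau=\gamma^2/(8m)$$

with probability at least $1-\delta_t$. Since $\sum_t\delta_t=\delta$, we may assume this holds in every call.

By Equation 2, the error in the estimate of $Q_i(a,b)$ is at most

$$\tau\big(\|a\|_1+\|b\|_1\big)^2\le2\tau m\big(|a|^2+|b|^2\big)=\tfrac{\gamma^2}{4}\big(|a|^2+|b|^2\big).$$

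Summing over $j$ and using $|a_0|=1$, we get, for all $a_1,\dots,a_r$,

$$|\hat J-J|\le\frac{\gamma^2}4+\frac{\gamma^2}2\sum_{j=1}^r|a_j|^2\le\frac{\gamma^2}4+\frac J2.\tag{4}$$

*The answers are accurate.* If $\hat J\le7k\gamma^2$, then Equation 4 gives $J\le15k\gamma^2$. As $\chi_{S_j}=\chi_{\{i_j\}}\chi_{S_{j-1}}$ and $0\le\chi_{\{i_j\}}\le1$,

$$\|p_{a_j}-\chi_{S_j}\|\le Q_{i_j}(a_j,a_{j-1})^{1/2}+\|p_{a_{j-1}}-\chi_{S_{j-1}}\|.$$

The error is zero at $j=0$. Cauchy–Schwarz therefore gives

$$|E[p_{a_r}]-g(S)|\le\|p_{a_r}-\chi_S\|\le\sqrt{kJ}\le4k\gamma.$$

Also $|a_r|^2\le J/\gamma^2\le15k$. So the answer on Line ⟨L3⟩ differs from $E[p_{a_r}]$ by at most $\tau\sqrt m\,|a_r|\le k\gamma$. The total error is at most $5k\gamma=\epsilon$.

*A failed check exposes a poorly represented prefix.* Define

$$\rho_{\mathcal B}(f)=\min_a\big(\|f-p_a\|^2+\gamma^2|a|^2\big).$$

Suppose $\rho_{\mathcal B}(\chi_{S_j})\le\gamma^2$ for $j=1,\dots,r$. Take minimizers $a_j$, and put $e_j=\|p_{a_j}-\chi_{S_j}\|$, with $e_0=0$. Then

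$$Q_{i_j}(a_j,a_{j-1})\le(e_j+e_{j-1})^2\le2e_j^2+2e_{j-1}^2.$$

Hence $J\le\sum_j(4e_j^2+\gamma^2|a_j|^2)\le4k\gamma^2$, and Equation 4 gives $\hat J\le7k\gamma^2$. Consequently, each execution of Line ⟨L2⟩ adds a set whose indicator $f$ had $\rho_{\mathcal B}(f)>\gamma^2$.

*There are few failed checks.* Let $f_1,\dots,f_T$ be such functions from the first $T$ executions. Let $G_t$ be the Gram matrix of $f_1,\dots,f_t$. The Schur complement formula gives

$$\frac{\det(G_t+\gamma^2I)}{\det(G_{t-1}+\gamma^2I)}=\gamma^2+\min_{a\in\mathbb R^{t-1}}\Big(\Big\|f_t-\sum_{s<t}a_sf_s\Big\|^2+\gamma^2|a|^2\Big).$$

The sets of $f_1,\dots,f_{t-1}$ were already in $\mathcal B$ when $f_t$ was chosen, so this ratio exceeds $2\gamma^2$. Thus

$$\ln\det(I+G_T/\gamma^2)\ge T\ln2.$$

The eigenvalues of $G_T$ sum to at most $T$. Every $f_t$ lies within $\gamma/2$ of one $d$-dimensional space. By the Eckart–Young theorem, the eigenvalues after the $d$ largest sum to at most $T\gamma^2/4$. Apply concavity of the logarithm to the $d$ largest, and $\ln(1+z)\le z$ to the rest:

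$$T\ln2\le d\ln\Big(1+\frac T{d\gamma^2}\Big)+\frac T4.$$

Put $u=T/d$. Using $\ln(1+u)\le0.2u+0.81$, we obtain

$$0.44u\le\ln(1+u)+2\ln(1/\gamma)\le0.2u+0.81+2\ln(1/\gamma).$$

Since $\gamma\le1/10$, it follows that $T\le10\,d\ln(1/\gamma)$. In particular, every request is answered.

*Resources.* MEASURE is called at most $T+1$ times, always with $m\le1+kT$. Each call uses at most $(k+1)m^2L$ traces, which gives Part 2. By Equations 3 and 4, $\hat J$ is a quadratic in at most $km$ variables with positive definite quadratic part. One linear solve finds its minimum, which gives Part 3. □ (Theorem 1)

The next proof uses three published facts. Norms in F2 and F3 are under the uniform distribution. Circuits have unbounded fan-in AND and OR gates and free negations, and their size counts gates and inputs.

- **F1** [BCWZ99]. For an integer $r\ge1$ and $\alpha\in(0,1/3]$, some polynomial $u$ of degree $O(\sqrt{r\ln(1/\alpha)})$ has $|u(0)-1|\le\alpha$ and $|u(j)|\le\alpha$ for $j=1,\dots,r$.
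- **F2** [Man95]. A DNF with terms of length at most $w$ is within $L^2$ distance $\eta$ of a polynomial of degree $O(w\ln(2/\eta))$.
- **F3** [LMN93]. A circuit of size $M$ and fixed depth $h$ is within $L^2$ distance $\eta$ of a polynomial of degree $O(\ln^h(M/\eta))$.

**Theorem 2** *For $\eta\in(0,1/2]$, the four bounds in Table 1 hold. Moreover, if $P$ and $P'$ have total variation distance at most $\eta^2/2$, then $d_P(2\eta)\le d_{P'}(\eta)$.*

**Proof:** *Arbitrary $P$.* Put $\ell=\ln(2/\eta)$ and $r=\lceil k^{2/3}\ell^{1/3}\rceil$. Given $S$, we construct sets $F\subseteq S\subseteq K$, starting from $F=\emptyset$ and $K=\{1,\dots,k\}$. Consider the event

$$H=\Big\{x:\ \chi_F(x)=1,\ \sum_{i\in K}x_i>r\Big\}.$$

While $P(H)>\eta^2/4$, take the least $i\in K$ with $P(x_i=1\mid H)\ge r/k$. Such an $i$ exists by averaging, and it is not in $F$. If $i\in S$, add it to $F$. Otherwise remove it from $K$. The process ends, since each step shrinks $K\setminus F$.

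A removal cannot enlarge $H$. An addition multiplies $P(H)$ by at most $1-r/k$. As $\eta^2/4=e^{-2\ell}$, the final $F$ has at most $1+2k\ell/r$ elements.

The final $F$ determines the final $K$. Indeed, an examined index lies in $S$ exactly when it lies in the final $F$, so the process can be replayed from $F$. Thus, for our fixed $P$, the event

$$\Lambda_F=\Big\{x:\ \chi_F(x)=1,\ \sum_{i\in K}x_i\le r\Big\}$$

depends only on $F$.

Take $u$ from F1 with $\alpha=\eta/2$, of degree $D=O(\sqrt{r\ell})$. Approximate $\chi_S$ by

$$\mathbf 1_{\Lambda_F}\cdot u\Big(\sum_{i\in S}x_i\Big).$$

Where $\chi_F=0$, both functions vanish. On $\Lambda_F$ they differ by at most $\eta/2$, because $S\subseteq K$. On $H$ they differ by at most 1. The squared distance is therefore at most $\eta^2/2$.

All these approximations lie in the span of the functions $\mathbf 1_{\Lambda_F}\prod_{i\in A}x_i$ with $|A|\le D$. Their number is at most

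$$(k+1)^{1+2k\ell/r+D}=k^{O(k^{1/3}\ell^{2/3})}.$$

*Small support.* Take $V=L^2(P)$.

*Hidden coins.* In the DNF case, $1-\chi_S$ is again a DNF with terms of length at most $w$. In the circuit case, it has size at most $M+1$ and depth at most $h+1$. By F2 or F3, every $\chi_S$ is within $\eta$ of a polynomial in the coins of the stated degree, say $D$. With $n$ coins, these polynomials form a space of dimension at most $(n+1)^D$, and $n\le M$ for circuits. Now take conditional expectations given $x$. This linear map fixes each $\chi_S$ and increases neither distances nor dimension.

*Nearby distributions.* Let $G=\{x:P(x)\le2P'(x)\}$. Outside $G$ we have $P(x)-P'(x)>P(x)/2$, so $P(G^c)\le\eta^2$. If $v$ is within $\eta$ of $\chi_S$ in $L^2(P')$, then

$$\|\chi_S-\mathbf 1_Gv\|^2\le2\eta^2+\eta^2\le4\eta^2.$$

Multiplying the approximating space for $P'$ by $\mathbf 1_G$ proves the claim. □ (Theorem 2)

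**Theorem 3** *Suppose a trace learner returns an $\epsilon$-optimal strategy within $N$ traces, with probability at least $2/3$, on each instance of the kind described.*

1. *Consider unit costs and tests that each depend on at most two of $k$ hidden fair coins. If $2\le t\le k$ and $\epsilon k<2^{-t}$, then $N+1\ge\frac23\binom kt$. In particular, $N\ge k^{\Omega(\ln(1/\epsilon))}$ for large $k$ and $2^{-\sqrt k}\le\epsilon\le k^{-2}$.*
2. *Consider arbitrary costs and distributions, with $k$ even and sufficiently large. If the learner is non-adaptive and $\epsilon\le k^{-3}$, then $N\ge2^{\Omega(\sqrt k)}$.*

**Proof:** *Part 1.* For a set $H$ of $t$ tests, let $P_H$ be uniform on the samples having an odd number of successes in $H$. To generate it from coins, give the members of $H$ the outcomes

$$z_1\oplus z_2,\ \dots,\ z_{t-1}\oplus z_t,\ 1\oplus z_t\oplus z_1,$$

and give every other test its own coin.

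Under $P_H$ we have $g(S)=0$ if $H\subseteq S$, and $g(S)=2^{-|S|}$ otherwise. If the last member of $H$ has position $j$ in $\Theta$, then $\mathrm C[\Theta]=\sum_{i=0}^{j-1}2^{-i}$. A strategy that does not begin with the members of $H$ thus exceeds the optimum by at least $2^{-t}>\epsilon\lambda$.

Let $P_0$ be uniform on $\{0,1\}^k$. The trace distributions of $\Theta$ under $P_H$ and $P_0$ have total variation distance $2^{-j}$. Averaged over uniformly random $H$, this equals

$$\binom kt^{-1}\sum_{j=t}^k\binom{j-1}{t-1}2^{-j}\le\binom kt^{-1}.$$

Couple the learner's runs on $P_0$ and $P_H$, one trace at a time. On average over $H$, they separate within $N$ traces with probability at most $N/\binom kt$. The output on $P_0$ begins with $H$ with probability at most $1/\binom kt$. Hence $2/3\le(N+1)/\binom kt$.

For the last assertion, take $t=\lceil\log_2(1/(\epsilon k))\rceil-1$. Then $\frac12\log_2(1/\epsilon)-1\le t\le\sqrt k$, so $\binom kt\ge k^{t/2}$.

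*Part 2.* Write $k=2r+2$. A polynomial that approximates OR on $r$ bits pointwise to within $1/3$ has degree $\Omega(\sqrt r)$ [NS94]. By linear programming duality, there are distributions $\psi^+,\psi^-$ on $\{0,1\}^r$ that agree on every set of $t=\Omega(\sqrt r)$ coordinates, while

$$\Delta:=\psi^+(\mathbf 0)-\psi^-(\mathbf 0)\ge1/2.$$

Use $r$ pairs of tests and two further tests $u,v$. Test $v$ always succeeds and costs $W=100k^2$. The others cost 1. Let $H$ contain a uniformly random member of each pair, and call the other members *decoys*. Put $\beta=1-(\psi^+(\mathbf 0)+\psi^-(\mathbf 0))/4$. Apart from $v$, the successes under $P_H^\pm$ are as follows.

- For each $i\in H$, with probability $2/W$, only $i$ succeeds.
- With probability $\beta/W$, only $u$ succeeds.
- With probability $1/(2W)$, the sample is *special*: $u$ and all decoys succeed, and the outcomes on $H$ follow $\psi^\pm$.
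- Otherwise nothing succeeds.

The first three cases have total probability at most $k/W$. Let $S$ be the set of tests that a strategy places before $v$. By Equation 1, its cost lies between $W+\Phi(S)-0.01$ and $W+\Phi(S)$, where

$$\Phi(S)=|S|-2|S\cap H|-\beta\,\mathbf 1[u\in S]-\tfrac12\Pr[\text{some test in }S\text{ succeeds}\mid\text{special}].$$

Adding a member of $H$ lowers $\Phi$, and so does removing a decoy. The minimizers with and without $u$ are therefore $H\cup\{u\}$ and $H$. They satisfy

$$\Phi(H\cup\{u\})-\Phi(H)=1-\beta-\tfrac12\psi^\pm(\mathbf 0)=\mp\Delta/4.$$

Here $\Delta/4\ge1/8$, while $\epsilon\lambda\le101/k\le0.1$ for large $k$. So an $\epsilon$-optimal strategy places $u$ before $v$ exactly when the sign is $+$.

On a special sample, a trace ends no later than the first test outside $H$. Its distribution is thus the same for both signs, unless the strategy's first $t+1$ tests all lie in $H$. For a strategy chosen in advance, this has probability at most $2^{-t-1}$. With a uniformly random sign, the learner therefore succeeds with probability at most $1/2+N2^{-t-1}$. Hence $N\ge2^t/3$. □ (Theorem 3)

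Call a trace learner an *$\epsilon$-estimator* if it outputs a table for $g$ on stopping and, for every distribution, the probability that it outputs a table with an error above $\epsilon$ is at most $1/10$. Say that it *uses $N$ traces on $P$* if it stops within $N\ge1$ traces with probability at least $9/10$. Define $d^{(1)}_P$ as in Definition 2, with $L^1(P)$ in place of $L^2(P)$.

An Arthur–Merlin protocol of cost $\log_2k$ for a Boolean function of two arguments is a random union of $k$ rectangles that classifies each input correctly with probability at least $2/3$.

**Theorem 4**

1. *If an $\epsilon$-estimator uses $N$ traces on $P$, then $d^{(1)}_P(2\epsilon)\le1+(k+1)N^2$.*
2. *Suppose a $(1/24)$-estimator uses $N(k)$ traces on every distribution over $k$ tests. If inner product modulo 2 on $n$ bits has an Arthur–Merlin protocol of cost $\log_2k$, then $2^n\le12\big(1+(k+1)N(k)^2\big)$. Hence $N(k)\le\exp(k^{o(1)})$ would force cost $\omega(\log n)$.*

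**Proof:** Let the sample $x\sim P$ be a function of a finite random variable $z$, and work in the $L^2$ space of $z$. For a strategy $\Theta$, let $I_{\Theta,1},\dots,I_{\Theta,k+1}$ be the indicators of its possible traces. Run the estimator on $P$ for at most $N$ traces, and let $\Theta_1,\Theta_2,\dots$ be the strategies used. Define the positive semidefinite form

$$R(\phi)=E\sum_s\sum_{j=1}^{k+1}\langle\phi,I_{\Theta_s,j}\rangle^2.$$

Its eigenvalues sum to at most $N$, because $\sum_j\|I_{\Theta,j}\|^2=1$. Put $\theta=1/((k+1)N)$.

*Claim: if $|\phi|\le1$, $E[\phi]=0$ and $\langle\phi,\chi_S\rangle>2\epsilon$ for some $S$, then $R(\phi)>\theta$.*

Reweight $z$ by $1+\phi$. The resulting distribution $P'$ raises $g(S)$ by more than $2\epsilon$. Couple the runs on $P$ and $P'$. They separate within $N$ traces with probability at most

$$\tfrac12E\sum_s\sum_j|\langle\phi,I_{\Theta_s,j}\rangle|\le\tfrac12\sqrt{(k+1)N\,R(\phi)}.$$

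If $R(\phi)\le\theta$, this is at most $1/2$. On $P$, the estimator outputs an accurate table within $N$ traces with probability at least $0.8$. It would then output such a table on $P'$ with probability at least $0.3$. That table is inaccurate for $P'$, which is a contradiction.

*Part 1.* Take $z=x$. Let $V$ be spanned by the constant function and the eigenvectors of $R$ with eigenvalue above $\theta$. Then $\dim V\le1+N/\theta$. Suppose some $\chi_S$ has $L^1$ distance above $2\epsilon$ from $V$. Duality gives $\phi\perp V$ with $|\phi|\le1$ and $\langle\phi,\chi_S\rangle>2\epsilon$. But then $E[\phi]=0$ and $R(\phi)\le\theta$, contrary to the claim.

*Part 2.* By averaging, some fixed union of rectangles $X_i\times Y_i$, $i=1,\dots,k$, agrees with inner product on at least $2/3$ of all pairs. Let $z$ be uniform on $\{0,1\}^n$, and put

$$x_i=\mathbf 1[z\in Y_i],\qquad S_a=\{i:a\in X_i\},\qquad h_a(z)=(-1)^{a\cdot z}.$$

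The average of $\langle2\chi_{S_a}-1,h_a\rangle$ over $a$ is at least $1/3$. So the average of $\langle\chi_{S_a},h_a\rangle$ is at least $1/6$. Each of these terms is at most 1, and hence at least $2^n/12-1$ nonzero vectors $a$ have $\langle\chi_{S_a},h_a\rangle>1/12$. For each of them the claim gives $R(h_a)>\theta$. The $h_a$ are orthonormal, so $\sum_aR(h_a)\le N$. Thus $2^n/12-1\le(k+1)N^2$. □ (Theorem 4)

**Further Extensions:** EVAL reads only the bit $\chi_U(x)$ from each trace. Theorems 1 and 2 therefore hold wherever that bit can be sampled for a chosen set $U$.

1. *Coverage functions.* Every coverage function of total weight 1 has the form $1-g$. It can thus be learned to additive error $\epsilon$ on all sets, from Bernoulli value queries, within the bounds above. With unrestricted computation, it can then be maximized to additive error $2\epsilon$ under any constraint.
2. *Random utility models.* Each user has a random ranking of $k\ge3$ items and picks the best item offered. For an item $i$, let $x_j=1$ when $j$ is ranked above $i$. Offering $U\cup\{i\}$ to a fresh user reveals $\chi_U(x)$. Run one copy of EVAL per item, with parameters $\epsilon/k$ and $\delta/k$. This estimates the choice distribution of every offered set to $\ell_1$ error $\epsilon$. For inverse-polynomial $\epsilon$ and constant $\delta$, it takes $\exp(O(k^{1/3}\ln^{5/3}k))$ users. If there are only $s$ distinct rankings, it takes $\mathrm{poly}(k,s,1/\epsilon)$.
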